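\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,latexsym}
\usepackage[T1]{fontenc}
\newcommand{\pr}{\ensuremath{^{\prime}}}
\newcommand{\id}{\ensuremath{\mathrm{I}}}
\renewcommand{\P}{\ensuremath{\mathbf{P}}}
\renewcommand{\sp}{\ensuremath{\mathrm{sp}}}
\newcommand{\tr}{\ensuremath{\mathrm{tr}}}
\newcommand{\Diag}{\ensuremath{\mathrm{Diag}}}
\newcommand{\mbk}{\ensuremath{\mathbb{K}}}
\newcommand{\bc}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\teta}{\ensuremath{\tilde{\bm{\eta}}}}
\newtheorem{propn}{Proposition}

\begin{document}
\begin{center}
\begin{Large}
{\bfseries What Type III Tests When Cells Are Empty}\end{Large}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Type III sum of squares (SS) is known to test the estimable part of an ANOVA effect, and to test the effect exactly when all of it is estimable. A single empty cell can defeat that condition. This paper removes it. In every dummy-variable model, the Type III SS is shown to test exactly the ANOVA hypothesis for an explicitly completed table of cell means. The largest discrepancy that $m$ empty cells can create between this hypothesis and the true ANOVA hypothesis is then determined, for every list of effects and every $m$, up to a factor in $m$ that does not depend on the numbers of levels. This gives the critical number of empty cells in each model. In a saturated model with $d$ factors at $a$ levels besides those of the target effect, it is of order $a^{\lceil d/2\rceil}$, although other estimable hypotheses stay close to the ANOVA hypothesis until $m$ is of order $a^d$. With three or more factors, therefore, emptying a vanishing fraction of the cells can drive the efficiency of Type III relative to Type II to zero. The exact description and the upper bounds also hold in models with covariates.
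\end{abstract}

\vspace{.5cm}\noindent{\sc Key Words}: ANOVA Effects, Type III Effects, Empty Cells, Principal Angles

\section{Introduction}
Type III hypotheses go back to Goodnight (1976) and SAS (1978). They serve as substitutes for the classical hypotheses of analysis of variance (ANOVA) when data are unbalanced. Their use with empty cells has been disputed for a long time. Milliken and Johnson (1984, p.~185) objected that they then have no reasonable interpretation. Langsrud (2003) and Smith and Cribbie (2014) prefer Type II for unbalanced data, in part because of its greater power when interactions are absent.

LaMotte (2017) gave a formula for the Type III SS and proved the basic theorem about it: with any list of effects of factors and covariates, the SS tests the estimable part of the target ANOVA effect, and it tests that effect exactly if the whole of it is estimable. LaMotte (2018) worked out the two-factor model. LaMotte (2024) treats methods called Type III*, including the extent to which their estimable functions coincide with ANOVA effects. Only the abstract of that paper was available to me, and no priority is claimed for the qualitative statements in Propositions \ref{old} and \ref{direct} below.

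The theorem of LaMotte (2017) does not say how the remaining Type III contrasts are related to the ANOVA effect. Often they are the only ones. In a saturated model, one empty cell leaves a two-level factor with no estimable main effect at all, however large the table. The objective here is to replace the estimability condition with an exact description and a sharp error bound.

Proposition \ref{exact} gives the description. Type III fills the empty cells so as to minimize a weighted sum of interaction SSs, and it tests the ANOVA hypothesis in the completed table. The error is measured by $\rho=\tan^2\theta$, where $\theta$ is the largest angle between a target ANOVA contrast and the space of Type III contrasts. The earlier theorem concerns the case $\rho=0$. The main result, Proposition \ref{main}, is that the largest value of $\rho$ over all patterns of at most $m$ empty cells satisfies
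\[
\psi(m/C)\;\leq\;\rho_{\max}(m)\;\leq\;\psi(2tm).
\]
Here $\psi$ is the explicit, piecewise linear function (\ref{psi}), $t$ is the number of listed effects that contain or equal the target, and $C=2^{s+15}t^4$ for a target that involves $s$ factors. The critical number of empty cells and the consequences for power follow in Propositions \ref{threshold} and \ref{power}.

Two older ideas are used. Filling empty cells by least squares is the missing-plot method of Yates (1933). Proposition \ref{extend} is the standard device for two nearly orthogonal subspaces, familiar from the work of Donoho and Stark (1989) on signal recovery.

\bigskip\noindent\fbox{\begin{minipage}{.97\textwidth}\hspace{.5cm}Notation, which mostly follows LaMotte (2017), and the elementary matrix facts used in the proofs are collected in Appendix \ref{notation}.\end{minipage}}

\bigskip The response is $\bm{Y}\sim\mathbf{N}(X\bm{\beta},\sigma^2\id)$. There are $f$ factors, at $a_1,\ldots,a_f\geq 2$ levels. A combination of levels $\bm{\ell}$ is a \emph{cell}. It holds $n_{\bm{\ell}}$ observations and is \emph{empty} if $n_{\bm{\ell}}=0$. The vector of all cell means, those of empty cells included, is $\bm{\eta}$. The mean vector of $\bm{Y}$ is $\mbk\bm{\eta}$, where $\mbk$ is the incidence matrix of observations and cells. Covariates are deferred to Section \ref{covariates}.

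\section{Type III in Terms of Cell Means}\label{setup}
An effect is named by a binary $f$-tuple $\bm{j}$, and $\bm{k}\succeq\bm{j}$ ($\bm{k}$ \emph{contains} $\bm{j}$) means that $k_i\geq j_i$ for all $i$. With $U_a=\bm{1}_a\bm{1}_a\pr/a$ and $S_a=\id_a-U_a$, put
\[
E_{\bm{j}}=\bigotimes_{i=1}^f\begin{cases}\bm{1}_{a_i},& j_i=0,\\ \id_{a_i},& j_i=1,\end{cases}
\qquad
H_{\bm{j}}=\bigotimes_{i=1}^f\begin{cases}U_{a_i},& j_i=0,\\ S_{a_i},& j_i=1,\end{cases}
\qquad
r_{\bm{j}}=\prod_{i:\,j_i=0}a_i .
\]
The $H_{\bm{j}}$ are pairwise orthogonal projections with sum $\id$, and $H_{\bm{j}}\bm{\eta}$ is the \emph{ANOVA $\bm{j}$ effect}. Expanding $\id_a=U_a+S_a$ shows that
\begin{equation}\label{EE}
E_{\bm{k}}E_{\bm{k}}\pr=r_{\bm{k}}\sum_{\bm{j}\preceq\bm{k}}H_{\bm{j}}.
\end{equation}

A model is given by any set $\bc{J}$ of tuples, not necessarily hierarchical. It states that $\bm{\eta}=E\bm{\beta}$, where $E$ concatenates the $E_{\bm{j}}$, $\bm{j}\in\bc{J}$, so that $X=\mbk E$. It is \emph{saturated} if $\bc{J}$ lists all $2^f$ tuples. By (\ref{EE}),
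\begin{equation}\label{Gamma}
\Gamma=EE\pr=\sum_{\bm{j}}\lambda_{\bm{j}}H_{\bm{j}},\qquad
\lambda_{\bm{j}}=\sum\{r_{\bm{k}}:\bm{k}\in\bc{J},\ \bm{k}\succeq\bm{j}\}.
\end{equation}

Fix a target $\bm{j}_*\in\bc{J}$, and let
\[
\bc{C}=\{\bm{j}\in\bc{J}:\bm{j}\succeq\bm{j}_*\},\qquad t=|\bc{C}|,\qquad b=r_{\bm{j}_*},\qquad r_{\min}=\min_{\bm{j}\in\bc{C}}r_{\bm{j}}.
\]
Partition $E$ as $(E_0,E_1,E_2)$ according to $\bc{J}\setminus\bc{C}$, $\{\bm{j}_*\}$, and $\bc{C}\setminus\{\bm{j}_*\}$, and partition $X$ and $\bm{\beta}$ in the same way. Define
\[
H_*=\P_{(E_0,E_1)}-\P_{E_0},\qquad H_+=\P_E-\P_{(E_0,E_1)}.
\]
By (\ref{EE}), these are the sums of the $H_{\bm{j}}$ over two sets of tuples, say $\bc{J}_*$ and $\bc{J}_+$. The set $\bc{J}_*$ includes $\bm{j}_*$, and all its members are contained in $\bm{j}_*$. The \emph{target ANOVA effect} is $H_*\bm{\eta}$, with $\nu_*=\tr(H_*)$ degrees of freedom (df). In a hierarchical model $H_*=H_{\bm{j}_*}$, and $H_+\bm{\eta}$ is the sum of the interaction effects that properly contain the target. In any model, each $\bm{j}\in\bc{J}_+$ is contained in a member of $\bc{C}$, so that
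\begin{equation}\label{lammin}
\lambda_{\bm{j}}\geq r_{\min}\quad\text{for }\bm{j}\in\bc{J}_+ .
\end{equation}

As in LaMotte (2017), the \emph{Type III functions} are the estimable functions of $\bm{\beta}$ that do not involve $\bm{\beta}_0$ and whose coefficient vectors are orthogonal to those of all estimable functions of $\bm{\beta}_2$ alone. The Type III SS, $SS_3$, tests exactly that they are all zero. See \ref{notation}.\ref{ss}.

Every estimable function is $\bm{c}\pr\bm{\eta}$ for a unique $\bm{c}\in\sp(E)$, and its coefficient vector is $E\pr\bm{c}$. Let $\bc{V}$ be the space of these $\bm{c}$, and let
\[
\bc{A}=\bc{V}\cap\sp(H_*+H_+),\qquad \bc{A}_+=\bc{V}\cap\sp(H_+).
\]
Then $\bc{A}$ represents the estimable functions that do not involve $\bm{\beta}_0$, and $\bc{A}_+$ represents those of $\bm{\beta}_2$ alone. The Type III functions are therefore $\bm{c}\pr\bm{\eta}$ with $\bm{c}$ in
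\begin{equation}\label{T}
\bc{T}=\{\bm{c}\in\bc{A}:\bm{c}\pr\Gamma\bm{c}_+=0\text{ for all }\bm{c}_+\in\bc{A}_+\}.
\end{equation}

\begin{propn}\label{variational}
$H_*$ maps $\bc{T}$ one-to-one onto $H_*\bc{A}$. For $\bm{u}\in H_*\bc{A}$, the member of $\bc{T}$ that is mapped to $\bm{u}$ minimizes $(\bm{c}-\bm{u})\pr\Gamma(\bm{c}-\bm{u})$ over $\{\bm{c}\in\bc{A}:H_*\bm{c}=\bm{u}\}$.
\end{propn}
{\bf Proof.} $\Gamma$ is positive definite on $\sp(E)$, so $\bc{A}=\bc{T}\oplus\bc{A}_+$. The kernel of $H_*$ in $\bc{A}$ is $\bc{A}_+$, which gives the first statement. If $\bm{c}\in\bc{T}$ and $H_*\bm{c}=\bm{u}$, the other candidates are $\bm{c}+\bm{c}_+$ with $\bm{c}_+\in\bc{A}_+$. Now $\bm{c}\pr\Gamma\bm{c}_+=0$ by (\ref{T}), and $\bm{u}\pr\Gamma\bm{c}_+=0$ by (\ref{Gamma}). Adding $\bm{c}_+$ thus increases the criterion by $\bm{c}_+\pr\Gamma\bm{c}_+$.\hfill$\Box$

\section{Type III Effects as ANOVA Effects}\label{completion}
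Let $\bc{N}=\sp(E)\cap\bc{V}^\perp$. It consists of the vectors in $\sp(E)$ that vanish on all non-empty cells, so $\bm{\eta}+\bc{N}$ is the set of tables in the model that the data cannot distinguish from $\bm{\eta}$. Let
\[
Q=\sum_{\bm{j}\in\bc{J}_+}\lambda_{\bm{j}}^{-1}H_{\bm{j}} .
\]
Call $\teta$ a \emph{completion} of $\bm{\eta}$ if it minimizes $\bm{\xi}\pr Q\bm{\xi}$ over $\bm{\xi}\in\bm{\eta}+\bc{N}$. This is a least-squares problem, so completions exist.

In a saturated model, $\lambda_{\bm{j}}=\prod_{i:j_i=0}(a_i+1)$. There a completion fills the empty cells so as to minimize the sum of the SSs of the interactions that properly contain the target, each divided by its $\lambda_{\bm{j}}$. For a main effect in a two-way table, this is Yates's missing-plot method applied to the unweighted cell means.

\begin{propn}\label{exact}
For every model, target, and pattern of empty cells,
\begin{equation}\label{identity}
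\bm{c}\pr\bm{\eta}=\bm{c}\pr H_*\teta
\end{equation}
for all $\bm{c}\in\bc{T}$, all $\bm{\eta}\in\sp(E)$, and all completions $\teta$ of $\bm{\eta}$. $SS_3$ tests exactly the hypothesis that $\bm{\eta}$ has a completion with $H_*\teta=\bm{0}$.
\end{propn}
{\bf Proof.} The normal equations say that $Q\teta\perp\bc{N}$. Since $Q\teta\in\sp(H_+)$, it follows that $Q\teta\in\bc{A}_+$. For $\bm{c}\in\bc{T}$, then, $\bm{c}\pr H_+\teta=\bm{c}\pr\Gamma Q\teta=0$. Because $\bm{c}\perp\bc{N}$,
\[
\bm{c}\pr\bm{\eta}=\bm{c}\pr\teta=\bm{c}\pr(H_*+H_+)\teta=\bm{c}\pr H_*\teta .
\]
In particular, all Type III functions vanish if some completion has $H_*\teta=\bm{0}$.

Conversely, suppose that they all vanish, and take any completion. By (\ref{identity}), $H_*\teta$ is orthogonal to $\bc{T}$. It is also orthogonal to $\bc{A}_+$, and hence to $\bc{A}=\bc{V}\cap\sp(E_0)^\perp$. The orthogonal complement of $\bc{A}$ in $\sp(E)$ is $\bc{N}+\sp(E_0)$. So there is a $\bm{z}\in\bc{N}$ with $\bm{z}-H_*\teta\in\sp(E_0)$. Then $Q\bm{z}=\bm{0}$ and $H_*\bm{z}=H_*\teta$, and $\teta-\bm{z}$ is a completion with $H_*(\teta-\bm{z})=\bm{0}$.\hfill$\Box$

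\vspace{.3cm}The next proposition restates the theorem of LaMotte (2017) together with its converse. It also confirms the suggestion in Section 5 of that paper that Type III includes no other ANOVA effects.

\begin{propn}\label{old}
$\bc{T}\cap\sp(H_*)=\bc{V}\cap\sp(H_*)$, and $\bc{T}\cap\sp(H_{\bm{j}})=\{\bm{0}\}$ for $\bm{j}\notin\bc{J}_*$. Moreover, $\bc{T}=\sp(H_*)$ iff $H_*\bm{\eta}$ is estimable.
\end{propn}
{\bf Proof.} A vector in $\bc{V}\cap\sp(H_*)$ lies in $\bc{A}$, and by (\ref{Gamma}) it satisfies (\ref{T}). Since $\bc{T}\subset\bc{V}$, the first equality follows. The second holds because $H_*$ is one-to-one on $\bc{T}$. The last statement follows from the first and from $\dim\bc{T}\leq\nu_*$.\hfill$\Box$

\vspace{.3cm}That paper ends with the conjecture that the Type III spaces of different effects have no contrast in common, and that together they account for all estimable contrasts. Only the first half is true.

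\begin{propn}\label{direct}
The sum of the Type III spaces of the effects in $\bc{J}$ is always direct. It need not include all estimable contrasts.
\end{propn}
{\bf Proof.} Suppose that $\sum\bm{c}_{\bm{k}}=\bm{0}$, with each $\bm{c}_{\bm{k}}$ in the Type III space of $\bm{k}$ and not all zero. Take $\bm{j}_*$ minimal among the tuples with $\bm{c}_{\bm{k}}\neq\bm{0}$. It contains none of the others, so $E_{\bm{j}_*}\pr\bm{c}_{\bm{k}}=\bm{0}$ for $\bm{k}\neq\bm{j}_*$. Hence $E_{\bm{j}_*}\pr\bm{c}_{\bm{j}_*}=\bm{0}$, and so $H_*\bm{c}_{\bm{j}_*}=\bm{0}$, contrary to Proposition \ref{variational}.

Now take the saturated $2\times2\times2$ model with cells $111$ and $222$ empty. For a two-factor interaction, a member of $\bc{A}$ is a multiple of $(1,-1,-1,1)\pr$ at each level of the third factor, and it vanishes on the empty cells. Thus $\bc{A}=\{\bm{0}\}$. Likewise $\bc{A}=\{\bm{0}\}$ for the three-factor interaction. The intercept and the main effects supply at most 4 df in all, but the contrasts on the six non-empty cells have 5 df.\hfill$\Box$

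\vspace{.3cm}It remains to compare $H_*\teta$ with $H_*\bm{\eta}$. Define the \emph{discrepancy} $\rho$ to be the least non-negative constant such that
\begin{equation}\label{rho}
\|H_*\teta-H_*\bm{\eta}\|^2\leq\rho\,\|H_+\bm{\eta}\|^2
\end{equation}
for all $\bm{\eta}\in\sp(E)$ and all their completions, with $\rho=\infty$ if there is no such constant.

\begin{propn}\label{angle}
$\rho<\infty$ iff $\dim\bc{T}=\nu_*$. In that case there is a matrix $D=H_+DH_*$ such that
\[
\bc{T}=\{\bm{u}+D\bm{u}:\bm{u}\in\sp(H_*)\},\qquad H_*\teta=H_*\bm{\eta}+D\pr\bm{\eta},\qquad\rho=\|D\|^2 .
\]
In all cases, the minimum of $\|\P_{\bc{T}}\bm{u}\|^2$ over unit vectors $\bm{u}\in\sp(H_*)$ is $1/(1+\rho)$.
\end{propn}
{\bf Proof.} If $\dim\bc{T}<\nu_*$, some unit vector $\bm{\eta}\in\sp(H_*)$ is orthogonal to $\bc{T}$, and the minimum is 0. This vector has $H_+\bm{\eta}=\bm{0}$, and by Proposition \ref{exact} it has a completion with $H_*\teta=\bm{0}$. So $\rho=\infty$.

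If $\dim\bc{T}=\nu_*$, then $D$ exists by Proposition \ref{variational}. Taking $\bm{c}=\bm{u}+D\bm{u}$ in (\ref{identity}) gives the formula for $H_*\teta$, and hence $\rho=\|D\|^2$. Finally, $\|\P_{\bc{T}}\bm{u}\|^2=\bm{u}\pr(\id+D\pr D)^{-1}\bm{u}$ for $\bm{u}\in\sp(H_*)$.\hfill$\Box$

\vspace{.3cm}Thus $\rho=\tan^2\theta$, where $\theta$ is the largest angle between a vector in $\sp(H_*)$ and the space $\bc{T}$. By Proposition \ref{old}, $\rho=0$ iff the whole ANOVA effect is estimable.

\section{Bounding the Discrepancy}\label{upper}
Order the factors so that the $s$ factors of the target come first, and write a cell as $(i,\omega)$. Here $i$ is a combination of levels of the target factors, and $\omega$, called a \emph{stratum}, is a combination of levels of the others. There are $b$ strata. Then $H_*=H\otimes U_b$, where $H$ is an orthogonal projection whose range includes $\sp(S_{a_1}\otimes\cdots\otimes S_{a_s})$.

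Each $\bm{j}\in\bc{C}$ partitions the strata into \emph{$\bm{j}$-blocks} of size $r_{\bm{j}}$. Two strata are in the same block when they agree on the non-target factors named in $\bm{j}$. Let $P_{\bm{j}}$ be the $b\times b$ matrix that averages within $\bm{j}$-blocks. These orthogonal projections are Kronecker products of matrices $U_a$ and $\id_a$, so they commute. Also $P_{\bm{j}_*}=U_b$, and $E_{\bm{j}}E_{\bm{j}}\pr=r_{\bm{j}}\,\id\otimes P_{\bm{j}}$. Let
\[
G=\sum_{\bm{j}\in\bc{C}}r_{\bm{j}}P_{\bm{j}},\qquad\bc{U}=\sp(H\otimes\id_b).
\]

For $\bm{j}\in\bc{J}\setminus\bc{C}$, write $E_{\bm{j}}=E^{(1)}\otimes E^{(2)}$, separating the target factors from the others. Since $H_*E_{\bm{j}}=0$ and $U_bE^{(2)}\neq0$, we have $HE^{(1)}=0$. Therefore
\begin{equation}\label{U}
\bc{U}\perp\sp(E_0),\qquad\text{and}\qquad\Gamma\bm{c}=(\id\otimes G)\bm{c}\ \text{ for }\bm{c}\in\bc{U}.
\end{equation}
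Call a cell \emph{lost} if its mean is not estimable. Every lost cell is empty. By (\ref{U}),
\begin{equation}\label{admissible}
\text{if $\bm{c}\in\bc{U}$ vanishes on the lost cells, then $\P_E\bm{c}\in\bc{A}$.}
\end{equation}

The following elementary fact is used here and again in Section \ref{lower}.

\begin{propn}\label{extend}
Let $P$ and $\Pi$ be orthogonal projections with $\|\Pi P\Pi\|\leq\epsilon<1$. For each $\bm{p}\in\sp(\Pi)$ there is a $\bm{z}\in\sp(\Pi)$ such that $\bm{e}=(\id-P)\bm{z}$ satisfies
\[
\Pi\bm{e}=\bm{p},\qquad P\bm{e}=\bm{0},\qquad\|\bm{e}\|^2\leq\|\bm{p}\|^2/(1-\epsilon).
\]
\end{propn}
{\bf Proof.} On $\sp(\Pi)$, the eigenvalues of $\Pi(\id-P)\Pi$ are at least $1-\epsilon$. Solve $\Pi(\id-P)\bm{z}=\bm{p}$ in that space. Then $\|\bm{e}\|^2=\bm{z}\pr\bm{p}\leq\|\bm{p}\|^2/(1-\epsilon)$.\hfill$\Box$

\vspace{.3cm}For each stratum $\omega$, let $\Pi_\omega$ be the orthogonal projection onto the span of those columns $i$ of $H$ for which $(i,\omega)$ is lost. It is 0 if the stratum has no lost cell. For $\bm{j}\in\bc{C}$, define
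\[
\epsilon_{\bm{j}}=\max_{F}\Bigl\|\frac{1}{r_{\bm{j}}}\sum_{\omega\in F}\Pi_\omega\Bigr\|,
\]
where $F$ ranges over the $\bm{j}$-blocks, and write $\epsilon_*$ for $\epsilon_{\bm{j}_*}$. If at most $m$ cells are lost, then
\begin{equation}\label{epsm}
\epsilon_{\bm{j}}\leq m/r_{\bm{j}} .
\end{equation}

\begin{propn}\label{pattern}
Let $\bc{L}$ be any subset of $\bc{C}$ such that $\bm{j}_*\in\bc{L}$ and $\epsilon=\sum_{\bm{j}\in\bc{L}}\epsilon_{\bm{j}}<1$. Then
\[
\rho\;\leq\;\frac{\epsilon_*}{1-\epsilon}\sum_{\bm{j}\in\bc{C}\setminus\bc{L}}\frac{r_{\bm{j}}}{r_{\min}} .
\]
\end{propn}
{\bf Proof.} Let $\Pi$ be the orthogonal projection that acts as $\Pi_\omega$ in stratum $\omega$. Its range lies in $\bc{U}$, and a vector $\bm{c}\in\bc{U}$ vanishes on the lost cells iff $\Pi\bm{c}=\bm{0}$. For $\bm{j}\in\bc{C}$,
\[
(\id\otimes P_{\bm{j}})\,\Pi\,(\id\otimes P_{\bm{j}})=\sum_F\Bigl(\frac{1}{r_{\bm{j}}}\sum_{\omega\in F}\Pi_\omega\Bigr)\otimes\frac{\bm{1}_F\bm{1}_F\pr}{r_{\bm{j}}},
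\]
which has norm $\epsilon_{\bm{j}}$. Let $P_{\bc{L}}$ project orthogonally onto $\sum_{\bm{j}\in\bc{L}}\sp(P_{\bm{j}})$, and let $P=\id\otimes P_{\bc{L}}$. Then $\|\Pi P\Pi\|\leq\epsilon$, by \ref{notation}.\ref{proj}.

Take $\bm{u}\in\sp(H_*)$. The display with $\bm{j}=\bm{j}_*$ shows that $\|\Pi\bm{u}\|^2\leq\epsilon_*\|\bm{u}\|^2$. Apply Proposition \ref{extend} with $\bm{p}=\Pi\bm{u}$. Since $P$ maps $\bc{U}$ into itself, this gives $\bm{e}\in\bc{U}$ with
\begin{equation}\label{ebound}
\Pi(\bm{u}-\bm{e})=\bm{0},\qquad P\bm{e}=\bm{0},\qquad\|\bm{e}\|^2\leq\frac{\epsilon_*}{1-\epsilon}\|\bm{u}\|^2 .
\end{equation}
By (\ref{admissible}), $\bm{u}-\P_E\bm{e}\in\bc{A}$. Its image under $H_*$ is $\bm{u}$, because $\bm{j}_*\in\bc{L}$ implies that $H_*\bm{e}=\bm{0}$. Hence $H_*\bc{A}=\sp(H_*)$, and the matrix $D$ of Proposition \ref{angle} exists. By (\ref{lammin}), Proposition \ref{variational}, and (\ref{U}), in that order,
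\[
r_{\min}\|D\bm{u}\|^2\leq(D\bm{u})\pr\Gamma D\bm{u}\leq\bm{e}\pr\Gamma\bm{e}
=\sum_{\bm{j}\in\bc{C}\setminus\bc{L}}r_{\bm{j}}\|(\id\otimes P_{\bm{j}})\bm{e}\|^2
\leq\|\bm{e}\|^2\sum_{\bm{j}\in\bc{C}\setminus\bc{L}}r_{\bm{j}} .
\]
The result now follows from (\ref{ebound}).\hfill$\Box$

\vspace{.3cm}The same proof supplies a standard of comparison. Replace $\Gamma$ by $\id$ in (\ref{T}), and $Q$ by $H_+$. Propositions \ref{variational}, \ref{exact}, \ref{old}, and \ref{angle} then hold, with the same proofs, for another estimable hypothesis with the same df as Type III. Its matrix $D^\circ$ satisfies $\|D^\circ\bm{u}\|\leq\|\bm{e}\|$, with $\bm{e}$ from (\ref{ebound}) for $\bc{L}=\{\bm{j}_*\}$. With $m<b$ empty cells, its discrepancy therefore satisfies
\begin{equation}\label{benchmark}
\rho^\circ\leq\frac{\epsilon_*}{1-\epsilon_*}\leq\frac{m}{b-m}.
\end{equation}
Type III can be far worse than this, as the next section shows.

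\section{The Worst Pattern of Empty Cells}\label{lower}
In this section the target is not the intercept, so $s\geq1$. Fix a member of $\bc{C}$ with $r_{\bm{j}}=r_{\min}$. Call its blocks \emph{minimal blocks}, and write $P_{\min}$ for its averaging matrix. For a proper subset $Z$ of the strata, call $\bm{d}\in\Re^b$ a \emph{solution for $Z$} if it minimizes $\bm{d}\pr G\bm{d}$ subject to
\begin{equation}\label{constraints}
\bm{1}\pr\bm{d}=0,\qquad d_\omega=-1\ \text{ for }\omega\in Z .
\end{equation}
Equivalently, $\bm{d}$ satisfies (\ref{constraints}) and
\begin{equation}\label{normal}
\bm{d}\pr G\bm{v}=0\quad\text{whenever $\bm{1}\pr\bm{v}=0$ and $\bm{v}$ vanishes on $Z$.}
\end{equation}

\begin{propn}\label{reduce}
For each proper subset $Z$ of the strata, there are a pattern of $2^s|Z|$ empty cells and a solution $\bm{d}$ for $Z$ such that $\rho\geq\|P_{\min}\bm{d}\|^2/b$.
\end{propn}
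{\bf Proof.} Let $\bm{g}$ be the Kronecker product, over the target factors, of the vectors $(1,-1,0,\ldots,0)\pr/\sqrt2$. It is a unit vector in $\sp(H)$ with $2^s$ non-zero entries. Empty the cells $(i,\omega)$ with $g_i\neq0$ and $\omega\in Z$. We may assume that $\rho<\infty$.

Let $\bm{u}=\bm{g}\otimes\bm{1}_b$. Since $\bm{u}+D\bm{u}\in\bc{V}$, it equals $\P_E\bm{c}$ for some $\bm{c}$ that vanishes on the empty cells. Put $\bm{d}=(\bm{g}\pr\otimes\id_b)\bm{c}-\bm{1}_b$, which is $-1$ on $Z$. For $\bm{j}\in\bc{C}$, the columns of $\bm{g}\otimes P_{\bm{j}}$ lie in $\sp(E)$, and so
\[
P_{\bm{j}}\bm{d}=(\bm{g}\pr\otimes P_{\bm{j}})(\bm{c}-\bm{u})=(\bm{g}\pr\otimes P_{\bm{j}})D\bm{u}.
\]
It follows that $\|P_{\min}\bm{d}\|^2\leq\|D\bm{u}\|^2\leq\rho b$. For $\bm{j}=\bm{j}_*$ the right side is $\bm{0}$, because $H_*D=0$, and so $\bm{1}\pr\bm{d}=0$.

Let $\bm{v}$ be as in (\ref{normal}). Then $H_*(\bm{g}\otimes\bm{v})=\bm{0}$, and (\ref{admissible}) gives $\P_E(\bm{g}\otimes\bm{v})\in\bc{A}_+$. By (\ref{T}) and (\ref{U}),
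\[
0=\bm{c}\pr\Gamma(\bm{g}\otimes\bm{v})=\bm{c}\pr(\bm{g}\otimes G\bm{v})=(\bm{1}+\bm{d})\pr G\bm{v}=\bm{d}\pr G\bm{v}.
\]
The last step holds because $G\bm{1}$ is a multiple of $\bm{1}$.\hfill$\Box$

\vspace{.3cm}For $x\geq0$, let $\phi(x)$ be the largest $r_{\bm{j}}$, $\bm{j}\in\bc{C}$, that does not exceed $x$, with $\phi(x)=0$ if there is none. Define
\begin{equation}\label{psi}
\psi(x)=\begin{cases}\dfrac{x\,\phi(x)}{b\,r_{\min}},& x<b,\\[2ex] \infty,& x\geq b.\end{cases}
\end{equation}
Note that $\psi(x)/x$ is non-decreasing. Let $\rho_{\max}(m)$ be the largest discrepancy over all patterns of at most $m$ empty cells.

\begin{propn}\label{main}
For all numbers of factors and levels, every list $\bc{J}$, every target other than the intercept, and every $m\geq0$,
\[
\psi(m/C)\;\leq\;\rho_{\max}(m)\;\leq\;\psi(2tm),\qquad\text{where } C=2^{s+15}t^4 .
\]
\end{propn}
{\bf Proof.} \emph{Upper bound.} Assume that $2tm<b$, since otherwise the bound is infinite. Use Proposition \ref{pattern} with $\bc{L}=\{\bm{j}\in\bc{C}:r_{\bm{j}}>2tm\}$. By (\ref{epsm}), $\epsilon\leq1/2$ and $\epsilon_*\leq m/b$. The sum of the $r_{\bm{j}}$ over $\bc{C}\setminus\bc{L}$ is at most $t\phi(2tm)$. Hence $\rho\leq\psi(2tm)$.

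\medskip\emph{Lower bound.} If $m\geq b$, empty the $b$ cells $(i,\omega)$ for one fixed $i$. Their indicator $\bm{z}$ lies in $\sp(E_1)\cap\bc{N}$, so it is a completion of $\bm{\eta}=\bm{0}$. Since $H_*\bm{z}\neq\bm{0}$, we have $\rho=\infty$.

Now let $m<b$, and put $M=m/2^s$ and $x=M/(8t^2)$. Then $m/C=x/(2^{12}t^2)$, so $\psi(m/C)\leq\psi(x)/(2^{12}t^2)$. By Proposition \ref{reduce}, it suffices to find a set $Z$ with $|Z|\leq M$ such that every solution for $Z$ satisfies
\begin{equation}\label{goal}
\|P_{\min}\bm{d}\|^2\geq\frac{x\,\phi(x)}{2^{12}\,t^2\,r_{\min}} .
\end{equation}
We may assume that $x\geq r_{\min}$, since otherwise $\phi(x)=0$. There are three cases. In the last two, $Z$ consists of blocks from each of which a single stratum is spared, and we show that the solution is large on the spared strata.

\medskip\emph{Case 1: $\phi(x)\leq64t^2r_{\min}$.} Let $Z$ be a union of $\lfloor M/r_{\min}\rfloor$ minimal blocks. Then $P_{\min}\bm{d}$ is $-1$ on $Z$, and so
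\[
\|P_{\min}\bm{d}\|^2\geq|Z|\geq M/2=4t^2x\geq x\phi(x)/(16r_{\min}).
\]

\medskip\emph{Case 2: $\phi(x)>64t^2r_{\min}$, and no $r_{\bm{j}}$, $\bm{j}\in\bc{C}$, lies in $(x,6t^2x]$.} Let $\bc{S}=\{\bm{j}\in\bc{C}:r_{\bm{j}}\leq x\}$ and $\bc{L}=\bc{C}\setminus\bc{S}$. Then $\bm{j}_*\in\bc{L}$. Put
\[
\tau=\sum_{\bm{j}\in\bc{S}}r_{\bm{j}},\qquad G_{\bc{S}}=\sum_{\bm{j}\in\bc{S}}r_{\bm{j}}P_{\bm{j}},\qquad q=\lfloor tx/\tau\rfloor .
\]
Since $\phi(x)\leq\tau\leq tx$, we have $q\geq1$ and
\begin{equation}\label{gap}
tx/2\leq q\tau\leq tx,\qquad\sum_{\bm{j}\in\bc{L}}\frac1{r_{\bm{j}}}\leq\frac{1}{6q\tau},\qquad\|G_{\bc{S}}\|\leq\tau .
\end{equation}
Choose a set $R$ of $q$ strata, no two of which share a $\bm{j}$-block for any $\bm{j}\in\bc{S}$. They can be chosen one at a time, because each choice excludes at most $\tau$ strata and $q\tau<b$. Let $Z$ be the union of all the $\bm{j}$-blocks, $\bm{j}\in\bc{S}$, that meet $R$, with $R$ itself removed. Then $|Z|\leq q\tau\leq M$. Let $\bm{d}$ be a solution for $Z$.

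Let $\Pi=\Diag(\bm{1}_Z)$, and let $P$ project orthogonally onto $\sum_{\bm{j}\in\bc{L}}\sp(P_{\bm{j}})$. By (\ref{gap}), \ref{notation}.\ref{proj}, and \ref{notation}.\ref{blocks},
\[
\|\Pi P\Pi\|=\|\Pi P\|^2\leq1/6,\qquad\|P\bm{1}_R\|^2\leq q/(6\tau).
\]
Note that $P\bm{v}=\bm{0}$ implies both $\bm{1}\pr\bm{v}=0$ and $G\bm{v}=G_{\bc{S}}\bm{v}$. Proposition \ref{extend} with $\bm{p}=-\bm{1}_Z$ thus yields a vector that satisfies (\ref{constraints}), and comparing $\bm{d}$ with it gives
\[
\bm{d}\pr G_{\bc{S}}\bm{d}\leq\bm{d}\pr G\bm{d}\leq\tfrac65\tau|Z|\leq\tfrac65q\tau^2 .
\]
Apply Proposition \ref{extend} again, with $\bm{p}=\Pi P\bm{1}_R$. The resulting $\bm{e}$ is orthogonal to $P\bm{1}_R$, and $\|\bm{e}\|^2\leq\|P\bm{1}_R\|^2/5$. So $\bm{e}_1=P\bm{1}_R-\bm{e}$ has $\|\bm{e}_1\|^2\leq q/(5\tau)$. The vector $\bm{v}=\bm{1}_R-\bm{e}_1$ vanishes on $Z$, and $P\bm{v}=\bm{0}$. By (\ref{normal}), $\bm{d}\pr G_{\bc{S}}\bm{v}=0$. The Cauchy--Schwarz inequality now gives
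\begin{equation}\label{CS}
(\bm{d}\pr G_{\bc{S}}\bm{1}_R)^2=(\bm{d}\pr G_{\bc{S}}\bm{e}_1)^2\leq\frac65q\tau^2\cdot\tau\cdot\frac{q}{5\tau}<\Bigl(\frac{q\tau}{2}\Bigr)^2 .
\end{equation}

For $\omega\in R$ and $\bm{j}\in\bc{S}$, the sum of $\bm{d}$ over the $\bm{j}$-block of $\omega$ is $1+d_\omega-r_{\bm{j}}$. Therefore
\[
\bm{d}\pr G_{\bc{S}}\bm{1}_R=|\bc{S}|\sum_{\omega\in R}(1+d_\omega)-q\tau ,
\]
and (\ref{CS}) shows that the average of $1+d_\omega$ over $R$ is at least $\tau/(2t)$. Since $r_{\min}\leq\tau/(4t)$, the sums of $\bm{d}$ over the $q$ minimal blocks that meet $R$ average at least $\tau/(4t)$. By \ref{notation}.\ref{blocks} and (\ref{gap}),
\[
\|P_{\min}\bm{d}\|^2\geq\frac{q\tau^2}{16t^2r_{\min}}\geq\frac{x\,\phi(x)}{32\,t\,r_{\min}} .
\]

\medskip\emph{Case 3: $\phi(x)>64t^2r_{\min}$, and $r=r_{\bm{k}}\in(x,6t^2x]$ for some $\bm{k}\in\bc{C}$.} Then $r>64t^2r_{\min}$. Fix a stratum $\omega$. Let $F$ be its $\bm{k}$-block and $F_0$ its minimal block, and let $Z=(F\cup F_0)\setminus\{\omega\}$. Note that $|F\cup F_0|\leq r+r_{\min}\leq M<b$.

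First take a solution $\bm{d}^F$ for the whole block $F$. The projection $P_{\bm{k}}$ commutes with $G$ and preserves the constraints (\ref{constraints}) for $F$, so we may take $\bm{d}^F$ to be constant on $\bm{k}$-blocks. Then $G\bm{d}^F$ is constant on $F$, and by (\ref{normal}) it is constant off $F$. Write $G\bm{d}^F=\kappa\bm{1}-\zeta\bm{1}_F$, so that $(\bm{d}^F)\pr G\bm{d}^F=\zeta r$. By \ref{notation}.\ref{blocks},
\[
r^2\leq r^2\max_{\omega'}(d^F_{\omega'})^2\leq(\bm{d}^F)\pr G\bm{d}^F\leq4tr^2 .
\]
The last inequality comes from comparison with $\bm{1}_{F'}-\bm{1}_F$, where $F'$ is another $\bm{k}$-block. Hence $\zeta\geq r$, and the entries of $\bm{1}+\bm{d}^F$ are at most $1+2\sqrt t\leq3t$ in absolute value.

If $\bm{d}$ satisfies (\ref{constraints}) for $Z$, then $\bm{\Delta}=\bm{d}-\bm{d}^F$ sums to zero, vanishes on $F\setminus\{\omega\}$, and has $\Delta_\omega=1+d_\omega$. Thus
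\begin{equation}\label{energy}
\bm{d}\pr G\bm{d}-\zeta r=\bm{\Delta}\pr G\bm{\Delta}-2\zeta(1+d_\omega).
\end{equation}
Let $\alpha=r/(16t)$. One admissible $\bm{\Delta}$ equals $\alpha$ at $\omega$, equals $-(\bm{1}+\bm{d}^F)$ on $Z$, and is zero elsewhere except for one entry outside $F\cup F_0$, chosen to make the sum zero. Because $\bm{1}+\bm{d}^F$ vanishes on $F$, the entries on $Z$ have absolute sum at most $3tr_{\min}\leq\alpha$. So $\|\bm{\Delta}\|_1\leq4\alpha$, and by \ref{notation}.\ref{blocks},
\[
\bm{\Delta}\pr G\bm{\Delta}\leq16t\alpha^2=r\alpha\leq\zeta\alpha .
\]
For this choice, (\ref{energy}) is at most $-\zeta\alpha$. The same must then be true for every solution $\bm{d}$ for $Z$. As $G$ is non-negative definite, this forces $1+d_\omega\geq\alpha/2=r/(32t)$. The sum of $\bm{d}$ over $F_0$ is therefore $1+d_\omega-r_{\min}\geq r/(64t)$, and
\[
\|P_{\min}\bm{d}\|^2\geq\frac{r^2}{2^{12}t^2r_{\min}}\geq\frac{x\,\phi(x)}{2^{12}t^2r_{\min}} .
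\]
This establishes (\ref{goal}) in all three cases.\hfill$\Box$

\vspace{.3cm}Define the \emph{critical number} of empty cells as
\begin{equation}\label{mc}
m_c=\min_{\bm{j}\in\bc{C}}\ \max\Bigl(r_{\bm{j}},\ \frac{b\,r_{\min}}{r_{\bm{j}}}\Bigr).
\end{equation}
It lies between $\sqrt{b\,r_{\min}}$ and $b$.

\begin{propn}\label{threshold}
If $2tm<m_c$, every pattern of at most $m$ empty cells has $\rho\leq2tm/m_c$. If $m\geq Cm_c$, some such pattern has $\rho\geq m/(Cm_c)$. In any sequence of models with a bounded number of factors, the worst-case angle $\theta$ therefore tends to $0$ if $m/m_c\to0$, and to $90^\circ$ if $m/m_c\to\infty$.
\end{propn}
{\bf Proof.} For $x<b$, $\psi(x)\geq1$ iff some $\bm{j}\in\bc{C}$ has $r_{\bm{j}}\leq x$ and $xr_{\bm{j}}\geq br_{\min}$. Since $m_c\leq b$, it follows for all $x$ that $\psi(x)\geq1$ iff $x\geq m_c$. Because $\psi(x)/x$ is non-decreasing, $\psi(x)\leq x/m_c$ for $x<m_c$, and $\psi(x)\geq x/m_c$ for $x\geq m_c$. Now apply Proposition \ref{main}, noting that $t\leq2^f$ and $s\leq f$.\hfill$\Box$

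\vspace{.3cm}For example, suppose that there are $d$ non-target factors, each at $a$ levels, and that $\bc{C}$ consists of the target and all its interactions with up to $p$ of them. Then $b=a^d$ and $r_{\min}=a^{d-p}$, and (\ref{mc}) gives
\[
m_c=a^{d-\lfloor p/2\rfloor}.
\]
In the saturated model this is $a^{\lceil d/2\rceil}$. For fixed $d\geq p\geq2$ and large $a$, there is a range $m_c\ll m\ll b$. In that range Type III can be nearly orthogonal to an ANOVA contrast, while by (\ref{benchmark}) another estimable hypothesis is nearly identical to the ANOVA hypothesis.

\section{Consequences for Power}
The discrepancy matters even when there are no interactions. Consider the saturated model, and let $\Lambda_2(\bm{\eta})$ and $\Lambda_3(\bm{\eta})$ be the non-centrality parameters (ncps) of the Type II and Type III SSs. The two SSs have the same df (LaMotte 2017), so their ncps can be compared directly. Define the \emph{efficiency} of Type III to be the minimum of $\Lambda_3/\Lambda_2$ over non-zero $\bm{\eta}\in\sp(H_*)$, that is, over tables in which only the target effect is present.

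\begin{propn}\label{power}
In the saturated model, suppose that $m<b$ cells are empty and that the others have sample sizes between $n_-$ and $n_+$. Then
\[
\frac{n_-}{n_+}\cdot\frac1{1+\rho}\;\leq\;\text{efficiency}\;\leq\;\frac{n_+}{n_-}\cdot\frac{1}{(1+\rho)(1-m/b)} .
\]
Also $\rho\geq\epsilon_*/(1-\epsilon_*)$, with equality if the target involves all factors but one.
\end{propn}
{\bf Proof.} The map $\bm{h}\mapsto\bm{c}=\mbk\pr\bm{h}$ takes $\sp(X)=\sp(\mbk)$ one-to-one onto $\bc{V}$, and $\|\bm{h}\|^2=\sum c_{\bm{\ell}}^2/n_{\bm{\ell}}$, summed over the non-empty cells. Hence
\[
\sigma^2\Lambda_3(\bm{\eta})=\max_{\bm{0}\neq\bm{c}\in\bc{T}}\frac{(\bm{c}\pr\bm{\eta})^2}{\sum c_{\bm{\ell}}^2/n_{\bm{\ell}}},
\]
which lies between $n_-\|\P_{\bc{T}}\bm{\eta}\|^2$ and $n_+\|\P_{\bc{T}}\bm{\eta}\|^2$. For $\bm{\eta}\in\sp(H_*)$, we have $\sigma^2\Lambda_2=\|(\P_X-\P_{X_0})\mbk\bm{\eta}\|^2$, and the same bounds hold for it with $\bc{A}$ in place of $\bc{T}$.

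In the saturated model, $\bc{A}=\{\bm{c}\in\bc{U}:\Pi\bm{c}=\bm{0}\}$, with $\Pi$ as in the proof of Proposition \ref{pattern}. For unit vectors $\bm{\eta}\in\sp(H_*)$, then, $\|\P_{\bc{A}}\bm{\eta}\|^2=1-\|\Pi\bm{\eta}\|^2$. This is at most 1, and its minimum is $1-\epsilon_*\geq1-m/b$. The bounds on the efficiency now follow from Proposition \ref{angle}.

Since $\bc{T}\subset\bc{A}$, we also have $1/(1+\rho)\leq1-\epsilon_*$. If the target involves all factors but one, Proposition \ref{pattern} with $\bc{L}=\{\bm{j}_*\}$ gives the reverse inequality.\hfill$\Box$

\vspace{.3cm}Suppose that the non-empty cells have equal sample sizes and that the number of factors is bounded. By Propositions \ref{threshold} and \ref{power}, the efficiency tends to 1 uniformly over patterns if $m/m_c\to0$. It tends to 0 for suitable patterns if $m/m_c\to\infty$ and $m/b\to0$. In both cases Type II keeps at least the fraction $1-m/b$ of the ncp of the complete design.

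\section{Illustration}
Consider first the saturated $3\times3$ example of LaMotte (2017), with target A and cell $1,1$ empty. Let $T=\eta_{22}+\eta_{23}+\eta_{32}+\eta_{33}$. The completion puts the missing-plot value
\[
\tilde\eta_{11}=\tfrac12(\eta_{12}+\eta_{13}+\eta_{21}+\eta_{31})-\tfrac14T
\]
in the empty cell. In the completed table, twice the first row total minus the other two is $\frac32[2(\eta_{12}+\eta_{13})-T]$. The expression in brackets is the Type III contrast that is noted in that paper not to be an ANOVA effect. It is an ordinary A contrast of the completed table, as Proposition \ref{exact} requires. Here $\epsilon_*=1/3$, so $\rho=1/2$ by Proposition \ref{power}.

Next take the saturated $2\times a\times a$ model with target A. The strata are the pairs $(i,j)$ of levels of B and C, so $b=a^2$ and $m_c=a$. Let $1\leq k<a$, and empty the $m=k(a-1)$ cells $(1,i,j)$ with $i\leq k$ and $j\neq i$. The Type III contrast is $\sum w_{ij}(\eta_{1ij}-\eta_{2ij})$, where $w_{ij}=0$ in strata with an empty cell. By (\ref{T}) and (\ref{U}), it is determined up to scale by the condition that
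\[
w_{ij}+\sum_{j'}w_{ij'}+\sum_{i'}w_{i'j}
\]
be the same in all complete strata. With $N=a-k$, substitution shows that the weights
\[
w_{ij}=\begin{cases}(N+1)(a+1),& i=j\leq k,\\ N+2,& i>k,\ j\leq k,\\ N+a+3,& i>k,\ j>k\end{cases}
\]
meet this condition. By Proposition \ref{angle}, $1+\rho=a^2\sum w_{ij}^2/(\sum w_{ij})^2$. For fixed $k$ and $a\to\infty$, this gives $\rho\to k/4$, although the fraction of empty cells tends to zero.

With $a=100$ and $k=10$, 990 of the 20,000 cells are empty. The three weights are 9191, 92, and 193, and $\rho\approx2.82$. With equal sample sizes in the other cells and only an A effect present, Type II keeps 90\% of the ncp of the complete design. Type III keeps 26\%.

\section{Including Covariates}\label{covariates}
With covariates, the model has one list of effects for the intercepts and one for the coefficients of each covariate. Containment applies only within a list (LaMotte 2017, Section 7). Let $\bc{J}$ be the list that includes the target, and let $\bm{\eta}=E\bm{\beta}$ be the corresponding table of intercepts or slopes. The mean vector is
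\[
WE\bm{\beta}+B\bm{\gamma}.
\]
Here $W=\mbk$ for the intercepts, and $W=\Diag(\bm{x})\mbk$ for the slopes on a covariate with values $\bm{x}$. The matrix $B$ holds the columns from all the other lists, and it is part of $X_0$.

An estimable function that does not involve $\bm{\gamma}$ is $\bm{c}\pr\bm{\eta}$, with $\bm{c}$ in
\[
\bc{V}=\{\P_EW\pr\bm{h}:B\pr\bm{h}=\bm{0}\}.
\]
Its coefficient vector is $E\pr\bm{c}$ followed by zeros. So (\ref{T}) still describes the Type III functions. As before, put $\bc{N}=\sp(E)\cap\bc{V}^\perp$, and call cell $\bm{\ell}$ lost if $\eta_{\bm{\ell}}$ is not estimable. A lost cell need no longer be empty.

The proofs of Propositions \ref{variational}, \ref{exact}, \ref{old}, and \ref{angle} use only that $\bc{V}$ is a subspace of $\sp(E)$. The proof of Proposition \ref{pattern} uses (\ref{admissible}) in addition, and that remains true by the definition of a lost cell. All of these results therefore hold with covariates. So do the upper bounds in Propositions \ref{main} and \ref{threshold}, with $m$ counting lost cells. They also hold for the target $\bm{j}_*=0\ldots0$, since $s\geq1$ was needed only for the lower bound.

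\section{Concluding Comments}
Type III hypotheses with empty cells do have an interpretation. Each is an ANOVA hypothesis about a completed table, and (\ref{rho}) bounds the error of the completion in terms of the interactions that are present. When the number of empty cells is small compared with $m_c/t$, the discrepancy is small, whatever the pattern and even if no ANOVA contrast is estimable.

The failure beyond $m_c$ comes from the inner product in (\ref{T}). Orthogonality of dummy-variable coefficients makes Type III try to reproduce the marginal totals of the ANOVA contrast for every containing effect. When only one stratum of a large block is left, that stratum can receive a weight of the same order as the weight intended for the whole block. By (\ref{benchmark}), the ordinary inner product on the cell means does not have this defect.

No attempt has been made to minimize $C$. Proposition \ref{main} is informative when the numbers of levels are large relative to $t$ and $C$. It says little about saturated models with many two-level factors, where $t=b$, and the critical number of empty cells for those models is not determined here. For any particular design, $\rho$ can be computed from Proposition \ref{angle} before the responses are observed.

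\appendix
\section{Notation and Background}\label{notation}
\begin{enumerate}
\item The transpose of $A$ is $A\pr$ and its column space is $\sp(A)$. The orthogonal projections onto $\sp(A)$ and onto a subspace $\bc{T}$ are $\P_A$ and $\P_{\bc{T}}$. An empty list of effects spans $\{\bm{0}\}$. ``Iff'' means if and only if.

\item $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\bm{v}\|_1$ is the sum of the absolute values of the entries of $\bm{v}$. For an integer $a$, $\bm{1}_a$ is a vector of $a$ ones. For a set $F$ of strata, $\bm{1}_F$ is its indicator vector and $|F|$ is its size.

\item The estimable functions are $\bm{h}\pr X\bm{\beta}$, $\bm{h}\in\sp(X)$. If $\bc{S}_3$ is the space of those $\bm{h}$ that give Type III functions, then $SS_3=\|\P_{\bc{S}_3}\bm{y}\|^2$, where $\bm{y}$ is the observed response. Its ncp is $\|\P_{\bc{S}_3}X\bm{\beta}\|^2/\sigma^2$. The Type II SS is defined in the same way from the projection $\P_{(X_0,X_1)}-\P_{X_0}$. An SS \emph{tests exactly} a hypothesis if its ncp is zero precisely when the hypothesis holds.\label{ss}

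\item For orthogonal projections $P$ and $\Pi$, $\|\Pi P\Pi\|=\|P\Pi P\|=\|\Pi P\|^2$. If $P_1,\ldots,P_k$ are commuting orthogonal projections and $P$ projects orthogonally onto the sum of their ranges, simultaneous diagonalization shows that $\sum P_i-P$ is non-negative definite. Hence $\|P\bm{v}\|^2\leq\sum\|P_i\bm{v}\|^2$ and $\|\Pi P\Pi\|\leq\sum\|\Pi P_i\Pi\|$.\label{proj}

\item For the averaging matrices of Section \ref{upper}, $r_{\bm{j}}\|P_{\bm{j}}\bm{v}\|^2=\sum_F(\bm{1}_F\pr\bm{v})^2\leq\|\bm{v}\|_1^2$, where $F$ ranges over the $\bm{j}$-blocks. Thus $\bm{v}\pr G\bm{v}$ is the sum of the squared block totals of $\bm{v}$ over all $\bm{j}\in\bc{C}$, and $\bm{v}\pr G\bm{v}\leq t\|\bm{v}\|_1^2$. For $\Pi=\Diag(\bm{1}_Z)$, we have $\|\Pi\bm{v}\|_1^2\leq|Z|\,\|\bm{v}\|^2$, and so $\|\Pi P_{\bm{j}}\Pi\|\leq|Z|/r_{\bm{j}}$.\label{blocks}
\end{enumerate}

\section{Bibliography}
\begin{itemize}\setlength{\itemsep}{0cm}\setlength{\labelsep}{0cm}\setlength{\itemindent}{-1cm}
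\item[] Donoho, D. L., Stark, P. B. (1989). Uncertainty principles and signal recovery. SIAM Journal on Applied Mathematics 49: 906-931.
\item[] Goodnight, J. H. (1976). The General Linear Models procedure. Proceedings of the First International SAS User's Group. SAS Institute Inc., Cary, NC.
\item[] LaMotte, L. R. (2017). Deconstructing Type III. arXiv:1708.06483.
\item[] LaMotte, L. R. (2018). A formula for Type III sums of squares. arXiv:1804.00545.
\item[] LaMotte, L. R. (2024). Essential properties of Type III* methods. arXiv:2402.19029.
\item[] Langsrud, \O. (2003). ANOVA for unbalanced data: Use Type II instead of Type III sums of squares. Statistics and Computing 13: 163-167.
\item[] Milliken, G. A., Johnson, D. E. (1984). Analysis of Messy Data, Volume 1: Designed Experiments. Van Nostrand Reinhold, New York.
\item[] SAS Institute Inc. (1978). SAS Technical Report R-101, Tests of hypotheses in fixed-effects linear models. Cary, NC.
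\item[] Smith, C. E., Cribbie, R. (2014). Factorial ANOVA with unbalanced data: A fresh look at the types of sums of squares. Journal of Data Science 12: 385-404.
\item[] Yates, F. (1933). The analysis of replicated experiments when the field results are incomplete. Empire Journal of Experimental Agriculture 1: 129-142.
\end{itemize}

\end{document}
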